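# Conical Branch and Bound versus Cutting Planes in Reverse Convex Programming: Exponential Gaps in Both Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex program with an additional reverse convex constraint in $n$ of its variables can be solved by conical branch and bound, or by cutting planes with vertex enumeration. Both methods search globally only in $\mathbb R^n$. We compare the work they need to prove a given optimal solution optimal. For every $n\ge100$ we construct a problem of polynomial size that suitably chosen subdivisions settle with $O(n^4)$ cones. On this problem the last polytope of the cutting plane method has at least $2^{n/56}$ vertices and facets in total, whichever valid cuts are used, and even with an inverse polynomial tolerance. A second family shows an exponential gap in the opposite direction.

For fixed $n$, a bounded excluded set and tolerance $\varepsilon$, the two gaps have different orders. The smallest cutting plane certificate exceeds the smallest exact conical one by a factor of at most $O(\log^{2n+1}(1/\varepsilon))$, and the exponent must grow linearly with $n$. In the other direction the factor can reach the order $\varepsilon^{-(\lfloor n/3\rfloor-1)/2}$.

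**Key words:** Global optimization, decomposition, reverse convex constraint, conical algorithms, outer approximation, vertex enumeration, nested polytopes.

## 1. Introduction

Let $\Omega\subset\mathbb R^p_+\times\mathbb R^n_+$ be compact and convex, let $c$ be linear, and let $G=\{y\in\mathbb R^n:g(y)\le0\}$ with $g$ concave. We study the problem

$$(P)\qquad \min\{c(x,y):(x,y)\in\Omega,\ y\in G\}.$$

Throughout, $L=\{y:g(y)\ge0\}$ is bounded and $g$ is positive somewhere. We scale the variables so that $L\subset[-3,3]^n$, and write $L_\varepsilon=L+[-\varepsilon,\varepsilon]^n$.

Horst and Thoai (1994) gave two decomposition algorithms for $(P)$. The first partitions the $y$-space into simplicial cones and solves a linear program for each cone. The second approximates a projection of $\Omega$ by cuts and keeps a list of the vertices of the resulting polytope. Their article closes by deferring a comparison of the two. The algorithms represent two basic approaches to deterministic global optimization (cf. Horst and Tuy, 1993), and related methods have been compared numerically (Horst and Thoai, 1989). We ask whether one approach, with the best choice of its rules, can always match the other.

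Both algorithms verify an inclusion $K\subset L$, where $K$ is the projection of a level set of $c$ on $\Omega$. Let $\operatorname{con}(K,L)$ be the least number of cones that verifies it. Let $\operatorname{cut}(K,L)$ be the least number of vertices plus facets of a polytope between $K$ and $L$. Precise definitions are in Section 2, where we also show that either number, if it equals $r$, bounds the other by $r^{O(n)}$. Our results are as follows.

1. For $n\ge100$ and $N\ge2$ there is a problem with $\operatorname{con}=O(n^4N^4)$ and $\operatorname{cut}\ge N^{n/56}$ (Section 3).
2. For $n\ge3$ and $N\ge2$ there is a problem with $\operatorname{cut}=O(n^2N)$ and $\operatorname{con}\ge N^{\lfloor n/3\rfloor}$ (Section 4).
3. For fixed $n$ and $0<\varepsilon\le1/4$, we always have $\operatorname{cut}(K,L_\varepsilon)=O(\log^{2n+1}(1/\varepsilon))\operatorname{con}(K,L)$ (Section 5).

Taking $N=n$ shows that both gaps are as large as possible, apart from the constant in the exponent. The lower bounds need no complexity hypothesis and hold for all choices of cuts, subdivisions and cone vertex. The upper bound in the first result uses subdivisions adapted to the problem; we do not claim it for a standard rule such as midpoint bisection. The third result asserts that good cuts exist, and does not analyse a particular cutting rule.

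The first result is the main one. Its difficulty is that a small conical certificate always yields an intermediate polytope with few facets, and another with few vertices (Theorem 2.1). One must show that no polytope has both properties. The inequality of Figiel, Lindenstrauss and Milman (1977) bounds vertices and facets jointly. Its proof, however, applies equally to a polytope with few facets inside one with few vertices, so it does not distinguish the two methods.

The closest lower bounds concern convex hull algorithms. Bremner (1999) showed that inserting the inequalities of a *given* polytope can produce large intermediate polytopes in every order. Here the algorithm may use any valid inequalities and stop at any polytope inside $L$. Avis, Bremner and Seidel (1997) exhibited polytopes with few vertices and facets but only large triangulations. Section 4 adapts this known phenomenon to covers and tolerances.

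Basu, Conforti, Di Summa and Jiang (2023) compare branching with disjunctive cuts in integer programming, where vertex enumeration plays no part. Iteration bounds for outer approximation, such as that of Pirani (2026), leave out the cost of the nonconvex subproblem. Arya, da Fonseca and Mount (2017) and Arya et al. (2022) bound the number of faces needed to approximate a convex body in the worst case. Our third result bounds it relative to the best cover of the individual instance.

## 2. Two Kinds of Certificates

A *convex body* is a compact convex set with nonempty interior. We write $e$ for the vector of ones, $e^l$ for the unit vectors, and

$$K_t=\{y:(x,y)\in\Omega\text{ and }c(x,y)\le t\text{ for some }x\}.$$

### 2.1. Conical Partitions

Fix $y^0\in\operatorname{int}L$. By a *cone* we mean an $n$-dimensional cone with $n$ edges starting at $y^0$. A *conical partition* is a finite family of cones with disjoint interiors that covers $\mathbb R^n$. If the edges of $C$ meet $\partial L$ in $d^1,\dots,d^n$, put $\Delta(C)=\operatorname{conv}\{y^0,d^1,\dots,d^n\}$.

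The *conical algorithm* (Algorithm 1 of Horst and Thoai, 1994) computes

$$\mu(C)=\min\Big\{c(x,y):(x,y)\in\Omega,\ y=y^0+\sum_i\lambda_i(d^i-y^0),\ \lambda\ge0,\ \sum_i\lambda_i\ge1\Big\},\tag{2.1}$$

or a relaxation of this number. It subdivides cones whose bound is below the value of the incumbent. A *radial subdivision* chooses a positive combination of two or more edge directions and substitutes it for each of them in turn.

A partition *certifies* $K$ if $K\cap C\subset\Delta(C)$ for each of its cones. If all bounds exceed $t$, the partition certifies $K_t$. For convex bodies $K\subset L$, let $\operatorname{con}(K,L)$ be the least size of a partition certifying $K$, over all $y^0\in\operatorname{int}L$.

### 2.2. Intermediate Polytopes

The *cutting plane algorithm* (Algorithms 2 and 3 of the same article) maintains a polytope $S\supset K_t$ and its vertex set. Here $t$ is the value of the incumbent, less a tolerance if desired. It cuts off vertices by inequalities valid for $K_t$, and it can stop only when $g\ge0$ at all vertices. At that point $K_t\subset S\subset L$, and every vertex and facet of $S$ has been generated.

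Let $\operatorname{cut}(K,L)$ be the least number of vertices plus facets of a polytope $S$ with $K\subset S\subset L$. Neither con nor cut increases when $L$ is enlarged.

THEOREM 2.1. *Let $K\subset L$ be convex bodies.*

**a.** *If $r=\operatorname{con}(K,L)$ is finite, there are polytopes $K\subset S'\subset S''\subset L$ such that $S'$ has at most $r$ facets and $S''$ has at most $nr+1$ vertices. In particular, $\operatorname{cut}(K,L)\le2(nr+1)^n$.*

**b.** $\operatorname{con}(K,L)\le\operatorname{cut}(K,L)^n$.

*Proof.* (a) Let $S''$ be the convex hull of the simplices $\Delta(C)$. It has at most $nr+1$ vertices, and hence at most $(nr+1)^n$ facets.

The partition also certifies $K'=\operatorname{conv}(K\cup\{y^0\})$. The facet of $\Delta(C)$ opposite to $y^0$ therefore misses $\operatorname{int}K'$. Choose a closed halfspace containing $K'$ whose interior misses this facet, and let $S'$ be the intersection of these $r$ halfspaces. If $y\in C\cap\operatorname{int}S'$, the segment $[y^0,y]$ misses the facet, so $y\in\Delta(C)$. Thus $S'\subset S''$.

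(b) Let $S$ be an intermediate polytope with $m$ facets. It has at most $m^n$ complete flags of faces. The cones from an interior point over the barycentric subdivision of $\partial S$ certify $K$. □

### 2.3. Test Problems

Let $K\subset L$ be full-dimensional polytopes with $0\in K\subset\mathbb R^n_+$, $0\in\operatorname{int}L$ and $e^1\in K\cap\partial L$. Let $\gamma$ be the gauge of $L$, and put $g=1-\gamma$. Our examples have the form

$$(P_0)\qquad\min\{x:0\le x\le3,\ y\in xK,\ g(y)\le0\}.$$

Here $p=1$, $\Omega$ is a polytope, and $K_t=tK$ for $0\le t\le3$. Feasible points satisfy $1\le\gamma(y)\le x$, so $(1,e^1)$ is optimal. For the upper bounds, both algorithms start with this incumbent and with all linear constraints of $\Omega$. The lower bounds hold for any start.

LEMMA 2.2. *Let $0<\varepsilon\le1$. If the conical algorithm reaches a lower bound greater than $1-\varepsilon/4$ for $(P_0)$, it has generated at least $\operatorname{con}(K,L_\varepsilon)$ cones. If the cutting plane algorithm stops at a level of at least $1-\varepsilon/4$, its last polytope has at least $\operatorname{cut}(K,L_\varepsilon)$ vertices and facets in total.*

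*Proof.* Put $t=1-\varepsilon/4$. In either case we obtain a certificate for the pair $(tK,L)$. Dilate it by $1/t$, and note that $L/t\subset L_\varepsilon$ because $3(1/t-1)\le\varepsilon$. □

## 3. Problems That Favour Branch and Bound

THEOREM 3.1. *Let $n\ge100$ and $N\ge2$ be integers, and let $\varepsilon=(4n^5)^{-8N-2}$. There is a problem $(P_0)$, with $O(n^4N)$ linear constraints and a formula for $g$ of size polynomial in $n$ and $N$, whose coefficients have $O(N\log n)$ bits and for which the following hold.*

**a.** *With suitable radial subdivisions, the conical algorithm proves optimality exactly with $O(n^4N^4)$ cones. The implied constant is absolute, and $\operatorname{con}(K,L)$ obeys the same bound.*

**b.** $\operatorname{cut}(K,L_\varepsilon)\ge N^{n/56}$.

Two familiar ideas enter the construction. Widely separated scales turn convex hulls into statements about the coordinatewise order (cf. Bayer and Sturmfels, 1998). Vertices and facets then behave like the minterms and maxterms of a monotone Boolean function, which must pairwise share a variable (cf. Karchmer and Wigderson, 1990).

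### 3.1. The Construction

Let $q$ be the largest prime not exceeding $\sqrt n/2$. Then $q\ge5$, and $q>\sqrt n/4$ by Bertrand's postulate. Put $\Gamma=\mathbb F_q^2$.

A *curve* $a\subset\Gamma$ is the graph of a polynomial of degree at most three. Its label $i(a)$ consists of the cubic and the quadratic coefficient. A *pair* $b\subset\Gamma$ consists of two points with different abscissae, and its label $j(b)$ is the set of these abscissae. The labels range over disjoint sets $I$ and $J$, with $|I|=q^2$ and $|J|=q(q-1)/2$. Polynomial interpolation gives three facts.

(i) For each curve $a$ and each $j\in J$, exactly one pair $b\subset a$ has label $j$.

(ii) For each pair $b$ and each $i\in I$, exactly one curve $a\supset b$ has label $i$.

(iii) A four-element set $B\subset\Gamma$ lies in at most one curve.

In (iii), let $i(B)$ be the label of that curve. If there is no such curve, choose $i(B)\in I$ arbitrarily.

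The vector $y$ begins with variables $z_l$ $(l\in\Gamma)$, followed by blocks $u^k\in\mathbb R^2$ $(k\in I\cup J)$. This uses $4q^2-q\le n$ coordinates. The remaining coordinates are called *spare*. Put

$$T=4n^5,\qquad M=8N,\qquad\eta=\frac1{2n^3},$$

so that $\varepsilon=T^{-M-2}$. For $s=1,\dots,M$ let $\pi^s=(T^s,T^{M+1-s})$, and define

$$h(u)=\min_{1\le s\le M}\ \frac12\Big(\frac{u_1}{\pi^s_1}+\frac{u_2}{\pi^s_2}\Big).$$

Since $T^k+T^{-k}\ge2$, we have $h(\pi^s)=1$ for every $s$.

Let $A$ range over the three-element subsets of $\Gamma$, $B$ over its four-element subsets, and $b$ over pairs. Define

$$\varphi(y)=\sum_{i\in I}h(u^i)+\sum_A\min\big\{z_l\ (l\in\Gamma\setminus A),\ \ h(u^{j(b)})\ (b\subset A)\big\},$$

$$\psi(y)=\frac14\min\Big\{h(u^j)\ (j\in J),\ \ h(u^{i(B)})+\sum_{l\in B}z_l\ (\text{all }B),\ \ Ty_l\ (1\le l\le n)\Big\}.$$

Both functions are concave, piecewise linear, positively homogeneous, and nonnegative on $\mathbb R^n_+$. Set

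$$K=\{y\ge0:ey-\eta\psi(y)\le1\},\qquad L=\{y\ge-\varepsilon e:ey-\eta\varphi(y)\le1\}.\tag{3.1}$$

The function $\varphi$ has at most $n^3$ summands, each 1-Lipschitz in the maximum norm. Hence

$$\gamma_0(y)=ey-\eta\varphi(y)$$

is $(n+1)$-Lipschitz, and $ey/2\le\gamma_0(y)\le ey$ on $\mathbb R^n_+$. Applying this to $y+\varepsilon e$ shows that $L\subset[-3,3]^n$. We have $0\in\operatorname{int}L$, and the gauge of $L$ is

$$\gamma(y)=\max\{\gamma_0(y),-y_1/\varepsilon,\dots,-y_n/\varepsilon\}.$$

The set $K$ contains $0$ and all unit vectors. Since $\varphi(e^1)=0$, the point $e^1$ lies on $\partial L$. The inclusion $K\subset L$ follows from (3.2) below. The assertions on the size of the data are immediate.

### 3.2. The Conical Partition

*Proof of Theorem 3.1(a).* Take $y^0=0$. Start with the $n+1$ cones generated by $n$ of the vectors $e^1,\dots,e^n,-e$. We subdivide only the orthant, in three stages.

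*Stage 1.* Subdivide through the indicator vector of $\Gamma$. In the subcone where it replaces the unit vector of $l_1\in\Gamma$, the variable $z_{l_1}$ is the smallest of the $z_l$. Subdivide this subcone through the indicator vector of $\Gamma\setminus\{l_1\}$, and continue for four rounds in all. We obtain at most $q^8$ cones of the form

$$y\ge0,\qquad z_{l_1}\le z_{l_2}\le z_{l_3}\le z_{l_4}\le z_l\quad\text{for all other }l\in\Gamma.$$

The form $z_{l_4}$ vanishes on all but four edges of such a cone. With $A=\{l_1,l_2,l_3\}$ and $B=A\cup\{l_4\}$, put

$$\chi(y)=h(u^{i(B)})+\min\big\{z_{l_4},\ \ h(u^{j(b)})\ (b\subset A)\big\}.$$

On this cone, $\chi$ is the sum of two of the summands of $\varphi$. Moreover $4\psi\le h(u^{i(B)})+4z_{l_4}$, and $4\psi\le h(u^j)$ for all $j\in J$. Therefore

$$\psi\le\chi\le\varphi\tag{3.2}$$

on the cone.

*Stage 2.* At most four blocks occur in $\chi$. Split the quadrant of each into at most $M$ sectors on which $h$ is linear. This is done by radial subdivisions and multiplies the number of cones by at most $M^4$. On each new cone, $\chi$ is a linear form plus the minimum of at most four linear forms. These last forms all vanish outside a set of at most ten edges.

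*Stage 3.* Consider the difference of two of these forms. If it has opposite signs on two edges, subdivide through the positive combination of them on which it vanishes. Each subcone has one edge fewer on which the difference is nonzero. So at most $2^{10}$ subcones suffice to give the difference a constant weak sign on each, and only the ten distinguished edges are ever replaced. Treat the at most six differences in turn. Then $\chi$ is linear on every cone, and $O(q^8M^4)=O(n^4N^4)$ cones have been generated.

Let $C$ be a final cone in the orthant, with $\gamma(d^i)=1$ for all $i$. For $y=\sum_i\lambda_id^i\in xK$ with $\lambda\ge0$, (3.2) gives

$$\sum_i\lambda_i=\sum_i\lambda_i\big(ed^i-\eta\varphi(d^i)\big)\le ey-\eta\chi(y)\le ey-\eta\psi(y)\le x.$$

Each of the other $n$ initial cones meets the orthant in a coordinate face, where $\psi=0$. There, too, $\sum_i\lambda_i=\sum_ly_l\gamma(e^l)\le ey\le x$.

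Thus $\mu(C)\ge1$ for every final cone, and the partition certifies $K$. An algorithm that follows these subdivisions stops at this partition or earlier. □

### 3.3. Vertices and Facets

Let $S$ be any polytope with $K\subset S\subset L_\varepsilon$. For a vertex $v$ with $ev>1$, put

$$\tilde v=\frac{v}{ev-1}.$$

Since $S$ contains $0$ and the unit vectors, each facet whose hyperplane misses $0$ has a unique inequality of the form

$$ey-fy\le1,\qquad f\ge0.$$

We identify this facet with $f$. For all such vertices and facets,

$$f\tilde v\ge1.\tag{3.3}$$

Fix $\sigma\in\{1,\dots,M\}^{I\cup J}$. For each curve $a$ and each pair $b$, define test vectors as follows, with all spare coordinates equal to 1.

| | $y^+(a)$ | $y^-(b)$ |
|---|---|---|
| $z_l$ | $1$ if $l\in a$, otherwise $T$ | $1$ if $l\in b$, otherwise $T$ |
| $u^i$, $i\in I$ | $T\pi^{\sigma_i}$ if $i=i(a)$, otherwise $\pi^{\sigma_i}$ | $\pi^{\sigma_i}$ |
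| $u^j$, $j\in J$ | $T\pi^{\sigma_j}$ | $\pi^{\sigma_j}$ if $j=j(b)$, otherwise $T\pi^{\sigma_j}$ |

All entries lie in $[1,T^{M+1}]$. If $b\subset a$, then

$$y^+(a)\le y^-(b)\quad\text{outside the blocks }i(a)\text{ and }j(b).\tag{3.4}$$

LEMMA 3.2. *For each curve $a$ there is a vertex $v=v(a,\sigma)$ with $ev>1$ and $4\tilde v\le y^+(a)$. For each pair $b$ there is a facet $f=f(b,\sigma)$ with $fy^-(b)<1$.*

*Proof.* Let $y=y^+(a)$. Every term in the minimum defining $\psi(y)$ is at least $T$. Indeed, if $B\subset a$ then $i(B)=i(a)$ by (iii), and otherwise $z_l=T$ for some $l\in B$. The other terms are immediate.

Hence $y/t\in K$ for $t=ey-\eta T/4=ey-n^2/2>0$. By Carathéodory's theorem, $y=\sum\lambda_vv$ for at most $n+1$ vertices of $S$, with $\lambda_v>0$ and $\sum\lambda_v=t$. Since $\sum\lambda_v(ev-1)=n^2/2$, one of them satisfies

$$\lambda_v(ev-1)\ge\frac{n^2}{2(n+1)}\ge8.$$

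All vertices of $S$ are coordinatewise at least $-2\varepsilon$, and $2\varepsilon t\le2n/T\le1$. Consequently $\lambda_vv\le y+e\le2y$. Division gives $\tilde v\le y/4$.

Now let $y=y^-(b)$. Every summand of $\varphi(y)$ is at most 1. For the summand belonging to $A$, either $b\subset A$ and $h(u^{j(b)})=1$, or some $l\in b\setminus A$ has $z_l=1$. Thus $\eta\varphi(y)\le1/2$, and

$$\gamma_0\Big(\frac y{ey-1}\Big)\ge\frac{ey-1/2}{ey-1}>1+\frac1{2nT^{M+1}}>1+(n+1)\varepsilon.$$

So $y/(ey-1)$ lies outside $L_\varepsilon$ and violates a facet inequality of $S$. A facet inequality with right-hand side zero holds on the whole orthant, because it holds at the unit vectors. The violated facet is therefore one of the facets $f$, and the violation reads $fy<1$. □

We say that a vertex $v$ with $ev>1$ *marks* the value $s$ in the block $j\in J$ if

$$\pi^s_r<4\tilde v^j_r\le T\pi^s_r\quad\text{for }r=1\text{ or }r=2.$$

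A facet $f$ *marks* $s$ in the block $i\in I$ if

$$1/T<f^i_r\pi^s_r\le1\quad\text{for }r=1\text{ or }r=2.$$

Superscripts on $\tilde v$ and $f$ select blocks. Other vertices and facets mark nothing.

These definitions do not involve $\sigma$. For fixed $r$, the numbers $\pi^s_r$ are distinct powers of $T$. Hence *a vertex or facet marks at most two values in each block*.

LEMMA 3.3. *If $b\subset a$, then $v(a,\sigma)$ marks $\sigma_{j(b)}$ in block $j(b)$, or $f(b,\sigma)$ marks $\sigma_{i(a)}$ in block $i(a)$.*

*Proof.* Abbreviate these objects to $v,f,j,i$, and suppose that neither mark is present.

Lemma 3.2 gives $4\tilde v^j\le T\pi^{\sigma_j}$, so the absence of the first mark implies $4\tilde v^j\le\pi^{\sigma_j}$. Together with (3.4), this shows that $4\tilde v\le y^-(b)$ outside block $i$. Since $f\ge0$, these coordinates contribute at most $fy^-(b)/4<1/4$ to $f\tilde v$.

In block $i$ we have $f^i_r\pi^{\sigma_i}_r\le fy^-(b)<1$. The absence of the second mark implies $f^i_r\pi^{\sigma_i}_r\le1/T$ for $r=1,2$. As $4\tilde v^i\le T\pi^{\sigma_i}$, this block contributes at most $1/2$. Hence $f\tilde v<3/4$, contrary to (3.3). □

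*Proof of Theorem 3.1(b).* Let $S$ have $n_V$ vertices and $n_F$ facets. Let $\alpha_v(\sigma)$ count the blocks $j\in J$ in which $v$ marks $\sigma_j$. Let $\beta_f(\sigma)$ count the blocks $i\in I$ in which $f$ marks $\sigma_i$. Write $\alpha=\max_v\alpha_v$ and $\beta=\max_f\beta_f$.

For fixed $\sigma$, choose $(a,b)$ uniformly subject to $b\subset a$. By (i), the label $j(b)$ is uniform on $J$ given $a$. By (ii), the label $i(a)$ is uniform on $I$ given $b$. Lemma 3.3 therefore yields

$$\frac{\alpha(\sigma)}{|J|}+\frac{\beta(\sigma)}{|I|}\ge1\qquad\text{for every }\sigma.\tag{3.5}$$

Now choose $\sigma$ uniformly at random. Each $\alpha_v$ is a sum of $|J|$ independent indicators of mean at most $2/M=1/(4N)$. Thus $\mathbb E(4N)^{\alpha_v}\le2^{|J|}$, and Jensen's inequality gives

$$(4N)^{\mathbb E\alpha}\le\sum_v\mathbb E(4N)^{\alpha_v}\le2^{|J|}n_V.$$

In the same way $(4N)^{\mathbb E\beta}\le2^{|I|}n_F$. Taking expectations in (3.5), we obtain

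$$n_V^{1/|J|}\,n_F^{1/|I|}\ge N.$$

Hence $\max\{n_V,n_F\}\ge N^\kappa$, where

$$\kappa=\frac{|I||J|}{|I|+|J|}=\frac{q^2(q-1)}{3q-1}\ge\frac{2q^2}7>\frac n{56}.\qquad\square$$

REMARK. For $N=2$, the numerators and denominators of the data, and the number $1/\varepsilon$, are bounded by a polynomial in $n$. The lower bound applies to every method that ends by listing the vertices and facets of an intermediate polytope. This includes polyhedral annexation (cf. Horst and Tuy, 1993), which builds the polytope from within $L$.

## 4. Problems That Favour Cutting Planes

For the opposite direction we use a pyramid over a join of polygons, a standard example of a polytope with many faces but few vertices and facets.

THEOREM 4.1. *Let $n\ge3$ and $N\ge2$ be integers. Put $k=\lfloor n/3\rfloor$, $M=(n+1)N$ and $\varepsilon=1/(20nM^2)$. There is a problem $(P_0)$ of size polynomial in $n$ and $N$ for which the following hold.*

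**a.** *We have $\operatorname{cut}(K,L)=O(n^2N)$. Started from the simplex $\{y\ge0:ey\le1\}$, the cutting plane algorithm with the cuts of Horst and Thoai (1994) proves optimality exactly after at most $kM$ cuts. Each of its polytopes has at most $k(M+3)+3$ vertices.*

**b.** *Every cover of $K$ by simplices contained in $L_\varepsilon$ has at least $N^k$ members. In particular, $\operatorname{con}(K,L_\varepsilon)\ge N^k$.*

*Proof.* Let $\Theta=\{0,1/M,\dots,1\}$ and $\zeta(t)=((1-t)^2,2t(1-t),t^2)$. Note that $e\zeta(t)=1$. Let $Q\subset\mathbb R^3_+$ consist of the nonnegative combinations of the points $\zeta(t)$, $t\in\Theta$.

For $s,s'\in[0,1]$, let $\ell_{s,s'}$ be the linear form with coefficients

$$ss',\qquad ss'-\tfrac12(s+s'),\qquad(1-s)(1-s').$$

These have modulus at most 1, and $\ell_{s,s'}(\zeta(t))=(t-s)(t-s')$. Thus $Q$ is cut out of $\mathbb R^3_+$ by the $M$ inequalities $\ell_{s,s+1/M}\ge0$ with $s\in\Theta\setminus\{1\}$.

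Divide $y$ into $k$ blocks $y^j\in\mathbb R^3$ and at most two spare coordinates. Set

$$K=\{y\ge0:ey\le1,\ y^j\in Q\ (j=1,\dots,k)\},\qquad L=(1+\varepsilon)K-\varepsilon\bar y,$$

where $\bar y$ is the mean of the nonzero vertices of $K$. Then $K\subset L\subset K+[-\varepsilon,\varepsilon]^n$. Also $0\in\operatorname{int}L$, because $\varepsilon\bar y/(1+\varepsilon)\in\operatorname{int}K$. Finally $ey\le1$ on $L$, so $e^1\in K\cap\partial L$.

(a) The cuts come from extreme rays of the cone of Farkas multipliers that eliminate $x$. The constraints involving $x$ are $ey\le x$ and bounds on $x$. Every cut that can be violated in the initial simplex is therefore one of the $kM$ inequalities $\ell_{s,s+1/M}(y^j)\ge0$.

So each polytope has the form $\{y\ge0:ey\le1,\ y^j\in Q_j\}$, where $Q_j\subset\mathbb R^3_+$ has at most $M+3$ extreme rays. This gives the vertex bound. Since $\min_Kg=0$, the algorithm stops after its first subproblem. The choice $S=K$ gives the bound on cut.

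(b) For $\sigma\in\Theta^k$, let $y(\sigma)\in K$ have blocks $\zeta(\sigma_j)/k$ and spare coordinates zero. Let $\Delta\subset L_\varepsilon$ be a simplex. For each vertex $v$ of $\Delta$, fix $\hat v\in K$ with $\|v-\hat v\|_\infty\le2\varepsilon$.

If $y(\sigma)$ is a convex combination $\sum\lambda_vv$, then for each $j$,

$$\sum\lambda_v\,\ell_{\sigma_j,\sigma_j}(\hat v^j)\le6\varepsilon,\qquad\sum\lambda_v\,e\hat v^j\ge\frac1k-6\varepsilon\ge\frac1{2k}.$$

Hence some vertex satisfies $e\hat v^j>0$ and $\ell_{\sigma_j,\sigma_j}(\hat v^j)\le12k\varepsilon\,e\hat v^j$.

For distinct $s,s'\in\Theta$ and $u\in Q$ we have $\ell_{s,s}(u)+\ell_{s',s'}(u)\ge eu/(2M^2)$, as one checks on the generators. Since $24k\varepsilon<1/(2M^2)$, a vertex serves at most one value of $\sigma_j$ in block $j$. Thus $\Delta$ contains at most $(n+1)^k$ of the $(M+1)^k$ points $y(\sigma)$, and at least $N^k$ simplices are needed. □

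For example, with $n=30$ and $N=10$, the cutting plane algorithm never holds more than 3133 vertices. The conical algorithm needs at least $10^{10}$ cones.

## 5. A Fixed Number of Nonconvex Variables

Decomposition is intended for small $n$. For fixed $n$, the parameter $N$ has order $\varepsilon^{-1/2}$ in Theorem 4.1, but only $\log(1/\varepsilon)$ in Theorem 3.1. We now show that this asymmetry is unavoidable. In this section all implied constants depend only on $n\ge2$.

THEOREM 5.1. *Let $K\subset L\subset[-3,3]^n$ be convex bodies, and let $K$ be covered by $r$ simplices contained in $L$. Then, for $0<\varepsilon\le1/4$,*

$$\operatorname{cut}(K,L_\varepsilon)=O\big(r\log^{2n+1}(1/\varepsilon)\big).$$

We enlarge $K$ slightly to a convex set whose boundary is uniformly curved in a suitable metric, and take the convex hull of a random sample from it. The use of Macbeath regions for random polytopes goes back to Bárány and Larman (1988). Our enlargement is a continuous variant of the layering by volume in Arya, da Fonseca and Mount (2017). For the logarithmic growth of the volume of polytopes in such metrics, cf. Vernicos and Walsh (2021).

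### 5.1. A Metric

Put $W=L_\varepsilon$ and $\Lambda=\log(1/\varepsilon)>1$. Let $\mathcal A$ be the compact set of affine functions that are nonnegative on $W$ and have maximum 1 there. For $x,y\in\operatorname{int}W$, define

$$d(x,y)=\max_{\ell\in\mathcal A}\Big|\log\frac{\ell(x)}{\ell(y)}\Big|,\qquad E(y)=\{v:y\pm v\in W\},\qquad\omega(y)=\operatorname{vol}E(y).$$

A vector $v$ lies in $E(y)$ exactly when $|\ell(y+v)-\ell(y)|\le\ell(y)$ for all $\ell\in\mathcal A$. It follows that

$$\begin{aligned}d(x,y)\le\rho&\ \Longrightarrow\ E(x)\subset\exp(\rho)E(y),\quad x-y\in(\exp(\rho)-1)E(y),\\ x-y\in tE(y),\ 0\le t\le\tfrac12&\ \Longrightarrow\ d(x,y)\le2t.\end{aligned}\tag{5.1}$$

Let $\nu$ be the measure with density $1/\omega$ on $\operatorname{int}W$. By (5.1), a $d$-ball of radius $\rho=O(1)$ has measure between two positive constant multiples of $\rho^n$.

For $x\in L$ we have $\ell(x)\ge\varepsilon\|\nabla\ell\|_1$ and $1\le\ell(x)+7\|\nabla\ell\|_1$. Also $E(x)\supset[-\varepsilon,\varepsilon]^n$. Hence

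$$\ell(x)\ge\varepsilon/8,\qquad\omega(x)\ge(2\varepsilon)^n\qquad(x\in L,\ \ell\in\mathcal A).\tag{5.2}$$

LEMMA 5.2. *A simplex contained in $L$ is covered by $O(\Lambda^n)$ $d$-balls of radius $O(1)$.*

*Proof.* For a point with barycentric coordinates $\lambda_0,\dots,\lambda_n$, record the dyadic intervals containing the numbers $\max\{\lambda_i,\varepsilon\}$. Some $\lambda_i$ is at least $1/(n+1)$, so there are $O(\Lambda^n)$ records. If $x$ and $x'$ have the same record, (5.2) gives

$$\ell(x)\le2\big(\ell(x')+(n+1)\varepsilon\big)\le2(8n+9)\ell(x')\qquad(\ell\in\mathcal A).\qquad\square$$

Put $w=(\omega/8^n)^{1/(2n)}$. Then $0<w\le1$, and $w$ is concave by the Brunn–Minkowski inequality.

LEMMA 5.3. *There is $D=D(n)$ such that $d(x,y)\ge D$ implies*

$$\frac{w(x)+w(y)}2\le\frac78\,w\Big(\frac{x+y}2\Big).$$

*Proof.* Let $m$ be the midpoint. Both $E(x)$ and $E(y)$ lie in $2E(m)$. After exchanging $x$ and $y$ if necessary, choose $\ell\in\mathcal A$ with $\ell(y)\ge\exp(D)\ell(x)$. Let $\ell_0$ be its linear part.

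The symmetric body $E(x)$ lies in the slab $|\ell_0|\le\ell(x)$. Its largest section parallel to this slab is the central section $H$. The body $E(m)$ contains the double cone over $H/2$ with apexes $\pm(m-x)$, and $\ell_0(m-x)\ge(\exp(D)-1)\ell(x)/2$. Therefore

$$\omega(m)\ge\frac{\exp(D)-1}{n2^n}\,\omega(x).$$

For large $D$ this gives $w(x)\le w(m)/4$. Since $w(y)\le\sqrt2\,w(m)$, the assertion follows. □

### 5.2. Enlarging $K$

Put $\theta=1/(2\Lambda)<1/2$. Let $U(\tau)$ consist of the points $y\in\operatorname{int}W$ for which some $x\in K$ satisfies

$$\ell(y)\le\tau\,\ell(x)^{1-\theta}w(y)^\theta,\qquad\ell(x)\le\tau\,\ell(y)^{1-\theta}w(y)^\theta\qquad(\ell\in\mathcal A).\tag{5.3}$$

The right-hand sides are concave in $(x,y)$, so $U(\tau)$ is convex. Write $U=U(3)$, $U^-=U(3(7/8)^\theta)$ and $\rho=\theta/16$.

LEMMA 5.4. **a.** $K\subset U^-$.

**b.** *Every $d$-ball of radius $\rho$ centred in $U^-$ lies in $U$.*

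**c.** *If $y,y'\in U$ and $d(y,y')\ge D$, then $(y+y')/2\in U^-$.*

**d.** *$\nu(U)=O(r\Lambda^n)$ and $\nu(U)=O(\varepsilon^{-n})$.*

*Proof.* (a) For $y\in K$, (5.2) gives $w(y)\ge\sqrt{\varepsilon/4}\ge\varepsilon$. Thus (5.3) holds with $x=y$ and $\tau=\exp(1/2)<3(7/8)^\theta$.

(b) Moving $y$ by a distance of at most $\rho$ changes each $\ell(y)$, and $w(y)$, by a factor of at most $\exp(\rho)$. Keep the same $x$, and use $\exp(2\rho)\le(8/7)^\theta$.

(c) Average the inequalities (5.3) for $y$ and $y'$. By Hölder's inequality, the mean of $\ell^{1-\theta}w^\theta$ is at most $(\text{mean of }\ell)^{1-\theta}(\text{mean of }w)^\theta$. Lemma 5.3 then supplies the factor $(7/8)^\theta$.

(d) For $x\in K$ we have $\ell(x)\ge\varepsilon^3$, so $\ell(x)^{-\theta}\le\exp(3/2)$. With $\tau=3$, (5.3) therefore bounds both $\ell(y)/\ell(x)$ and $(\ell(x)/\ell(y))^{1-\theta}$ by $3\exp(3/2)$. Hence every point of $U$ is within distance 6 of $K$. The first estimate follows from Lemma 5.2, and the second from (5.1) and (5.2). □

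### 5.3. The Polytope

*Proof of Theorem 5.1.* Let $X$ be a Poisson point process on $U$ with intensity measure $\lambda\nu$. Here $\lambda=C_1\Lambda^{n+1}$, with $C_1$ a large constant. Put $S=\operatorname{conv}X\subset W$.

We first show that $U^-\subset\operatorname{int}S$ with probability at least $3/4$. Let $\delta=\rho/100$, and choose a maximal $\delta$-separated set among the points within distance $\rho/2$ of $U^-$. By Lemma 5.4(b), the balls of radius $\delta$ about its points lie in $U$. Their number is $O(\nu(U)\delta^{-n})\le\exp(O(\Lambda))$. Each has $\lambda\nu$-measure at least a constant times $C_1\Lambda$. For large $C_1$, all of them meet $X$ with probability at least $3/4$.

Suppose that they do. Let $y\in U^-$, let $f$ be a nonzero linear form, and let $v$ maximize $f$ on $E(y)$. The point $y'=y+\rho v/4$ is within distance $\rho/2$ of $y$, so some $x\in X$ is within distance $2\delta$ of $y'$. By (5.1), $x-y'\in3\delta E(y)$. Hence

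$$f(x)-f(y)\ge(\rho/4-3\delta)f(v)>0.$$

As $f$ was arbitrary, $y\in\operatorname{int}S$.

On this event $K\subset S$. By Lemma 5.4(c), any two vertices of a facet of $S$ are at distance less than $D$. Almost surely every facet is a simplex. The number of facets is then at most the number $Z$ of $n$-element subsets of $X$ that have diameter at most $D$ and whose affine hull bounds an open halfspace free of $X$.

Consider affinely independent points $x^1,\dots,x^n\in U$ of diameter at most $D$, with centroid $y$. Put

$$E_U(y)=\{v:y\pm v\in U\}\subset E(y),\qquad t(y)=\operatorname{vol}E_U(y)/\omega(y).$$

We make three observations.

- We have $d(x^i,y)\le D$, so $1/\omega(x^i)=O(1/\omega(y))$.
- We have $x^i-y\in(n-1)E_U(y)$, because $y-(x^i-y)/(n-1)$ is the centroid of the other points.
- Each of the two halfspaces contains half of $y+\frac12E_U(y)$. By (5.1), its intersection with $U$ has measure at least $c_1t(y)$, where $c_1=c_1(n)>0$.

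Thus one of the halfspaces is free of $X$ with probability at most $2\exp(-c_1\lambda t(y))$. By the multivariate Mecke formula (Last and Penrose, 2017), $n!\,\mathbb EZ$ is the integral of this probability over all such tuples with respect to $(\lambda\nu)^n$. Change variables to $y,x^1-y,\dots,x^{n-1}-y$, and integrate out the differences. This gives

$$\mathbb EZ=O\Big(\lambda\int_U(\lambda t(y))^{n-1}\exp(-c_1\lambda t(y))\,d\nu(y)\Big)=O(\lambda\nu(U))=O(r\Lambda^{2n+1}).$$

By Markov's inequality, with probability at least $1/2$ we have both $U^-\subset\operatorname{int}S$ and $Z\le4\,\mathbb EZ$. A simplicial polytope has at most $n$ times as many vertices as facets, so such an $S$ proves the theorem. □

COROLLARY. *Fix $n\ge100$. Let the suprema below range over convex bodies $K\subset L\subset[-3,3]^n$ for which the denominator is finite. There are constants $c_n,C_n>0$ such that, for all sufficiently small $\varepsilon$,*

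$$c_n\Big(\log\frac1\varepsilon\Big)^{n/56-4}\le\sup\frac{\operatorname{cut}(K,L_\varepsilon)}{\operatorname{con}(K,L)}\le C_n\Big(\log\frac1\varepsilon\Big)^{2n+1},$$

$$c_n\,\varepsilon^{-(\lfloor n/3\rfloor-1)/2}\le\sup\frac{\operatorname{con}(K,L_\varepsilon)}{\operatorname{cut}(K,L)}\le C_n\,\varepsilon^{-n}.$$

*All but the first of these four inequalities hold for every $n\ge3$.*

*Proof.* For the lower bounds, apply Theorems 3.1 and 4.1 with the largest $N$ whose tolerance is at least $\varepsilon$. The first upper bound is Theorem 5.1.

For the second, note that $\operatorname{conv}(L_\varepsilon\cap\varepsilon\mathbb Z^n)$ contains $L$. Triangulate this polytope using lattice points. Each simplex has volume at least $\varepsilon^n/n!$, so there are $O(\varepsilon^{-n})$ of them. The cones from an interior point over the induced triangulation of the boundary certify $K$. □

REMARK. The constants in the exponents are not sharp, and the first lower bound in the corollary grows only when $n>224$. We have not determined the smallest dimension in which cones can have an unbounded advantage.
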